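# THE MINIMAX PRICE OF AN UNKNOWN PRIOR IN POSTERIOR TOP-K SELECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A committee that fills $K$ positions from $n$ noisy scores of unequal precision recovers the most true top-$K$ candidates, in expectation, by ranking posterior membership probabilities. Those probabilities depend on the distribution of latent quality, which is unknown. We determine how much overlap is necessarily lost in learning it. For Gaussian noise and $K\le n/2$, we construct a rule whose regret against the exact posterior Top-K oracle is $O(K/\sqrt{\log K})$. The constant is universal: the bound holds for every prior, every list of noise levels and every pool size. A matching lower bound holds for every design with a fixed amount of heterogeneity. When a fixed fraction is selected and the prior has a $\beta$-Hölder density bounded away from zero at the quality boundary, the minimax regret is of order $K(\log K)^{-\beta-2}$. This is smaller by a factor $\log K$ than the squared error of tail-probability estimation suggests. Uniform learning is possible because the target is defined by rank. If it is defined by a fixed quality cutoff, every rule has linear worst-case regret.

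## 1 INTRODUCTION

Suppose that $K$ of $n$ candidates are to be chosen from data $D$ about their latent qualities $q_1,\dots,q_n$. Let $T$ be the set of the $K$ best candidates. The roster $A_{\rm mean}$ takes the $K$ largest posterior means. The roster $A_p$ takes the $K$ largest membership probabilities $p_i=\mathbb P(i\in T\mid D)$, and it maximizes expected overlap with $T$.

Anonymous (2027) studies the overlap gain $\Delta_D$ of $A_p$ over $A_{\rm mean}$. That paper factors the gain into the *mass* and *depth* of the disagreement between the rosters, and shows that heterogeneous uncertainty can make it proportional to $K$. Its conclusions are conditional on a fitted posterior, and the gains predicted in its Jester experiment were not confirmed against independent ratings.

A decision maker needs to know how much of the gain can be collected when the quality distribution is not given. This raises three questions. **Q1, stability:** do priors that explain the scores equally well predict similar overlaps? **Q2, attainability:** how close to $A_p$ can a rule come with no assumption on the prior? **Q3, smoothness:** how much does a regular prior help?

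Our main result is that, for $2\le K\le n/2$,

$$
\sup_{\sigma_1,\dots,\sigma_n}\ \inf_{A}\ \sup_{G}\ \Big\{\mathbb E_G|A_p\cap T|-\mathbb E_G|A\cap T|\Big\}\ \asymp\ \frac{K}{\sqrt{\log K}}
$$

as $K\to\infty$, uniformly in $n$. Here $\sigma_i$ are the noise levels, $G$ ranges over all priors on $\mathbb R$, the oracle $A_p$ knows $G$, and the rule $A$ does not. The worst-case difficulty is therefore governed by the number of positions, whatever the size of the pool.

The argument has three parts.

**(1) Upper-tail stability.** If two priors give nearly the same distribution to the scores above a cutoff, they give nearly the same overlap at that cutoff. The bound is relative to the size of the tail and assumes nothing about lower scores (Section 4.1).

**(2) Minimax regret.** We turn this estimate into a selection rule and prove a matching lower bound. The rule also forecasts its own realized overlap without reference ratings (Section 4.2).

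**(3) Smooth priors.** We find the exact rate over Hölder classes. The mass–depth product squares the estimation error, and a cancellation specific to rank-defined targets improves the rate further (Section 4.3).

## 2 Related Work

### 2.1 Bayesian recovery of a top set

Loss functions for percentile selection were developed by Lin et al. (2006). Henderson & Newton (2016) maximize expected overlap using posterior tail probabilities. Gu & Koenker (2023), the closest statistical work, estimate the prior by nonparametric maximum likelihood and give conditions under which their rules asymptotically match the oracle. We know of no earlier minimax rate for this objective with a nonparametric prior. Our benchmark is the exact finite-pool rule of Anonymous (2027).

With equal noise levels, ranking the raw scores is optimal under every prior (Eaton, 1967). The problem studied here is created by heterogeneous precision.

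### 2.2 Empirical Bayes selection for total value

When the objective is the total quality of the roster, the oracle ranks posterior means. Coey & Hung (2022) bound the regret per candidate by the square of the error in the estimated prior. Their proof multiplies the number of mistakes by their size, an idea we also use for Theorem 4. Chen (2022) obtains polynomial rates for nonparametric priors through squared-error regret. Our lower bounds show that such rates are impossible for overlap.

### 2.3 Gaussian deconvolution

Logarithmic rates are classical for densities and distribution functions (Carroll & Hall, 1988; Fan, 1991). They are also known for Wasserstein distance under moment conditions (Dedecker & Michel, 2013) and for posterior quantiles (Xie, 2026). Estimation lower bounds do not imply selection lower bounds: they hold with equal noise levels, where selection regret is zero. The Wasserstein upper bounds control absolute error, which is too coarse when $K/n$ is small.

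Our proofs use Jackson kernels, Le Cam's two-point method with oscillating perturbations, minimum-distance fitting (Deely & Kruse, 1968), and the variational formula for tail averages (Rockafellar & Uryasev, 2000). Bounding a statistical modulus by the maximum principle follows work on population recovery (Moitra & Saks, 2013; Polyanskiy et al., 2017).

## 3 Problem Setup

We observe

$$Y_i=q_i+\sigma_iZ_i,\qquad i=1,\dots,n.$$

The $q_i$ are iid from an unknown prior $G$, the $Z_i$ are independent standard normal variables, and the *design* $\sigma_1,\dots,\sigma_n>0$ is known. For $1\le K<n$, put $\alpha=K/n$ and $K_*=\min(K,n-K)$.

Write $q_i=Q_G(U_i)$, with $U_i$ iid uniform and $Q_G$ nonincreasing. Let $T$ contain the indices of the $K$ smallest $U_i$. This is the latent top-$K$ set with ties broken at random.

A *rule* $A$ is a possibly randomized map from the scores and the design to a set of size $K$. Define

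$$V_G(A)=\mathbb E_G|A\cap T|,\qquad \operatorname{Reg}_G(A)=V_G(A_p)-V_G(A).$$

Both $A_p$ and $A_{\rm mean}$ are computed under the true $G$. Therefore

$$V_G(A)-V_G(A_{\rm mean})=\mathbb E_G\Delta_D-\operatorname{Reg}_G(A).\tag{1}$$

Let $\Phi$ and $\varphi$ be the standard normal cdf and density, and let $\varphi_\sigma$ be the $N(0,\sigma^2)$ density. For one candidate with noise level $\sigma$, set

$$S_{G,\sigma}(y)=\mathbb P(Y>y),\qquad O_{G,\sigma}(y)=\mathbb P(Y>y,\ U\le\alpha)=\int_0^\alpha\Phi\Big(\frac{Q_G(u)-y}{\sigma}\Big)du.$$

The *overlap curve* $\rho_{G,\sigma}:[0,1]\to[0,\alpha]$ is defined by $\rho_{G,\sigma}(S_{G,\sigma}(y))=O_{G,\sigma}(y)$ and continuity.

For $0<\gamma<1/2$, a design is **$\gamma$-heterogeneous** if all $\sigma_i\in[\gamma,1/\gamma]$ and there are at least $\gamma n$ disjoint pairs $(i,j)$ with $|\sigma_i-\sigma_j|\ge\gamma$. Giving two reviews to half the candidates and six to the rest is an example.

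Negating the scores and taking complements exchanges $K$ with $n-K$ and preserves regret. We therefore describe the rule, and prove the theorems, for $K\le n/2$.

## 4 Theory: Stability, Attainability and Smoothness

### 4.1 Stability from the Upper Tail

**Theorem 1 (Upper-tail stability).** *There is a universal constant $C$ with the following property. Let $G,H$ be arbitrary priors, $\sigma>0$, $y_0\in\mathbb R$ and $0<\varepsilon<1$. Suppose that $M\ge\max\{\alpha,S_{G,\sigma}(y_0),S_{H,\sigma}(y_0)\}$ and*

$$|S_{G,\sigma}(y)-S_{H,\sigma}(y)|\le\varepsilon M\qquad\text{for all }y\ge y_0.$$

*Then*

$$|O_{G,\sigma}(y_0)-O_{H,\sigma}(y_0)|\le\frac{CM}{\sqrt{\log(1/\varepsilon)}}.$$

The mass below the cutoff may exceed $M$ by an arbitrarily large factor, and the two score distributions need not agree there. This is why the pool size disappears from the regret bound. The proof is in Appendix A.2.

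### 4.2 Minimax Regret over All Priors

Fix a class $\mathcal G$ of priors and an enumeration of a countable weakly dense subset of it. Put

$$J=\lfloor K^{1/6}\rfloor,\qquad N=\lfloor n/J\rfloor,\qquad \eta=K^{2/3}/N,\qquad \mathcal X=\Big\{x\in[0,1]^J:\sum_jx_j=J\alpha\Big\}.$$

The rule $\widehat A_{\mathcal G}$ has four steps.

1. **Group.** Sort the candidates by increasing $\sigma_i$ and divide the first $JN$ into $J$ consecutive blocks. In block $j$, add independent Gaussian noise to bring every score to the block's largest noise level $\tau_j$. Let $\widehat S_j(y)$ be the fraction of the resulting scores that are at least $y$.
2. **Fit.** Let $\widehat G_j$ be the first listed prior $H$ satisfying
$$\big\|\min(S_{H,\tau_j},2J\alpha)-\min(\widehat S_j,2J\alpha)\big\|_\infty\le2\eta.$$
If there is none, use the first prior in the list. Put $\widehat\rho_j=\rho_{\widehat G_j,\tau_j}$.
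3. **Allocate.** Choose $\widehat x\in\mathcal X$ maximizing $\sum_j\widehat\rho_j(x_j)$.
4. **Select.** Take the $\lfloor N\widehat x_j\rfloor$ highest modified scores in block $j$. Fill the remaining positions arbitrarily.

The rule's *forecast* is $\widehat V=N\sum_j\widehat\rho_j(\widehat x_j)$. When $K>n/2$ and the complement is used, add $2K-n$ to it. We write $\widehat A$ when $\mathcal G$ consists of all priors.

**Theorem 2 (Universal upper bound).** *There is a universal constant $C$ such that, for all $1\le K<n$, all designs and all priors,*

$$\operatorname{Reg}_G(\widehat A)\le\frac{CK_*}{\sqrt{\log(eK_*)}},\qquad \mathbb E_G\big|\widehat V-|\widehat A\cap T|\big|\le\frac{CK_*}{\sqrt{\log(eK_*)}}.$$

The prior may have atoms and need not have any moments. The ratios between noise levels are unrestricted.

**Theorem 3 (Matching lower bound).** *For each $\gamma$ there are $c_\gamma>0$ and $K_\gamma$ such that the following holds whenever $K_*\ge K_\gamma$. For every $\gamma$-heterogeneous design there are priors $G_0,G_1$ of finite variance such that every rule satisfies*

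$$\max_{s\in\{0,1\}}\operatorname{Reg}_{G_s}(A)\ge\frac{c_\gamma K_*}{\sqrt{\log K_*}}.$$

The two priors differ only inside a narrow cluster of qualities at the boundary, and the scores cannot distinguish them. In the language of Anonymous (2027), their optimal rosters disagree on a constant fraction of positions, at depth of order $1/\sqrt{\log K_*}$.

Identity (1) translates these theorems into a comparison with posterior means.

**Corollary 1 (Attainable gain).** *For every design and every prior with finite mean,*

$$V_G(\widehat A)-V_G(A_{\rm mean})\ge\mathbb E_G\Delta_D-\frac{CK_*}{\sqrt{\log(eK_*)}}.$$

*On $\gamma$-heterogeneous designs, no rule has such a guarantee with a remainder of smaller order.*

Thus any gain proportional to $K$ is asymptotically attainable in full, even against a posterior-mean ranking that knows the prior. This is not an automatic consequence of the identifiability of $G$, as a small change of target shows.

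**Proposition 1 (Fixed cutoffs cannot be learned uniformly).** *Replace $T$ by $\{i:q_i>0\}$, keep the capacity $K$, and measure regret against the Bayes rule for this target. If the design is $\gamma$-heterogeneous, $K_*\ge\gamma n$ and $n\ge n_\gamma$, then every rule has worst-case regret at least $c_\gamma n$ over priors supported on $[-1,1]$.*

Appendices A.3 and A.4 contain the proofs.

### 4.3 Exact Rates for Smooth Priors

For $\beta>0$, let $\mathcal G_\beta(L)$ consist of the priors whose density $g$ has Hölder norm $\|g\|_{C^\beta(\mathbb R)}\le L$ and satisfies $g(Q_G(\alpha))\ge1/L$.

**Theorem 4 (Smooth priors).** *Fix $\beta,\gamma,L$. Suppose that $K_*\ge\gamma n$ and all $\sigma_i\in[\gamma,1/\gamma]$. The following hold for large $n$, with constants depending only on $\beta,\gamma,L$.*

(a) Upper bound. *For $\mathcal G=\mathcal G_\beta(L)$,*
$$\sup_{G\in\mathcal G}\operatorname{Reg}_G(\widehat A_{\mathcal G})\le Cn(\log n)^{-\beta-2}.$$

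(b) Lower bound. *If the design is $\gamma$-heterogeneous and $L\ge L_0(\beta,\gamma)$, then*
$$\inf_A\sup_{G\in\mathcal G_\beta(L)}\operatorname{Reg}_G(A)\ge cn(\log n)^{-\beta-2}.$$

To interpret the exponent, put $h=(\log n)^{-1/2}$. A tail probability of a $\beta$-smooth prior is estimable with error of order $h^{\beta+1}$ (Fan, 1991). When the target is defined by rank, an error that moves mass across the boundary also moves the boundary, and the leading effects cancel. The error in the membership probabilities is then of order $h^{\beta+2}$. Disagreement mass and depth both have this order, and regret per candidate is their product. The proof is in Appendix A.5.

## 5 Limitations

The model assumes known Gaussian noise and iid qualities that are independent of precision. It excludes shared reviewer effects and quality-dependent review counts.

The constants are not optimized and the lower bounds require large capacity, so the theorems make no numerical claim about a particular dataset. The rule is built for analysis, and we report no experiments. We do not determine whether nonparametric maximum likelihood attains the same rates. The rule in Theorem 4(a) uses $\beta$ and $L$.

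## 6 Conclusion

The advantage of posterior Top-K can be learned from the scores alone, uniformly over priors, designs and pool sizes. Under heterogeneous precision, the unavoidable worst-case shortfall is of order $K_*/\sqrt{\log K_*}$. Any fixed degree of Hölder smoothness improves the power of the logarithm but does not give a polynomial rate.

## A PROOFS OF THE MAIN RESULTS

### A.1 Overlap curves and the oracle

For one candidate, write $f=-S'$ and $v(y)=\mathbb P(U\le\alpha\mid Y=y)$. A subscript $i$ means that the noise level is $\sigma_i$. Put

$$W_G=\max\Big\{\sum_i\rho_i(x_i):x\in[0,1]^n,\ \sum_ix_i=K\Big\}.$$

**Lemma 1.**

(a) *The curve $\rho$ is concave, nondecreasing and 1-Lipschitz. It is pointwise nonincreasing in $\sigma$.*

(b) *Every rule satisfies $V_G(A)\le\sum_i\rho_i(\mathbb P_G(i\in A))+\sqrt K$. Moreover, $|V_G(A_p)-W_G|\le2\sqrt K$.*

(c) *Suppose each $v_i$ increases strictly from $0$ to $1$. Then $W_G$ is attained at $x_i^*=S_i(y_i)$, where $v_i(y_i)=\lambda$ for a common $\lambda$. This $\lambda$ lies between the smallest and largest of the numbers $v_i(S_i^{-1}(K/n))$.*

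*Proof.* Differentiation gives

$$\rho'(S(y))=v(y),\qquad -\rho''(S(y))=\frac{v'(y)}{f(y)},\tag{2}$$

$$v'(y)=\frac{v(y)(1-v(y))}{\sigma^2}\big(\mathbb E[q\mid y,U\le\alpha]-\mathbb E[q\mid y,U>\alpha]\big)\ge0.\tag{3}$$

These identities give the shape of $\rho$. By the Neyman–Pearson lemma, $\rho(x)$ is the largest value of $\mathbb P(\text{select},U\le\alpha)$ over randomized tests of $Y$ that select with probability $x$. A test can add noise to $Y$, which proves monotonicity in $\sigma$.

Let $T^\circ=\{i:U_i\le\alpha\}$. The sets $T$ and $T^\circ$ are nested, so $\mathbb E|T\triangle T^\circ|=\mathbb E\big||T^\circ|-K\big|\le\sqrt K$. The other scores are independent of $(U_i,Y_i)$, so $\{i\in A\}$ is a randomized test of $Y_i$. This proves the first part of (b).

For the second part, threshold each score according to a maximizer of $W_G$, and then adjust the set to have size $K$. The expected number of deletions is at most $\sqrt K$. Hence $V_G(A_p)\ge W_G-2\sqrt K$.

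For (c), choose $\lambda$ by continuity so that $\sum_ix_i^*=K$. Concavity gives optimality. Some $x_i^*$ is at least $K/n$ and some is at most $K/n$, which bounds $\lambda$. □

Parts (a) and (c) also hold for any label $\{U\le a\}$ and any real capacity. Part (b) holds when the target itself is $\{i:U_i\le a\}$ and $A_p$ is its Bayes rule.

We will use one smoothing identity twice. For an even kernel $k$ with integral one, put

$$k_h=h^{-1}k(\cdot/h),\qquad \widetilde k(u)=\int(z-|u|)_+k(z)\,dz.$$

If $\chi''$ is a locally finite measure, Taylor's formula gives

$$(\chi*k_h-\chi)(\theta)=h\int\widetilde k\Big(\frac{\theta-z}{h}\Big)\chi''(dz),\tag{4}$$

provided the integrals converge absolutely.

From now on, $k$ is the probability density proportional to $(\sin(u/6)/u)^6$. Its Fourier transform vanishes outside $(-1,1)$ and its third absolute moment is finite. Consequently,

$$0\le\widetilde k(u)\le\frac C{1+|u|},\qquad\int(1+|u|)\widetilde k(u)\,du<\infty.\tag{5}$$

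### A.2 Upper-tail stability

*Proof of Theorem 1.* All constants in this proof are universal. By translation and scaling, take $y_0=0$ and $\sigma=1$. Define

$$\mu=\frac{G-H}M,\qquad\Omega=\sqrt{\tfrac18\log(1/\varepsilon)},\qquad h=\frac2\Omega.$$

If $\Omega<2$, the claim follows from $0\le O\le M$. Assume $\Omega\ge2$. The hypotheses give

$$\int\Phi\,d|\mu|\le2,\qquad\Big|\int\Phi(\theta-y)\,d\mu(\theta)\Big|\le\varepsilon\quad(y\ge0).\tag{6}$$

Write $\theta_-=\max(-\theta,0)$. The Mills bound $\varphi(\theta)\le(1+\theta_-)\Phi(\theta)$ implies

$$(1+|\theta-y|)\varphi(\theta-y)\le C\Phi(\theta)\qquad(\theta\in\mathbb R,\ y\ge1).\tag{7}$$

**From the upper tail to low frequencies.** Consider the entire function $F(z)=\int\varphi(\theta-z)\,d\mu(\theta)$. By (6) and (7), $|F'(y)|\le C$ for $y\ge1$. The second integral in (6) has derivative $-F$. A difference quotient with step $\sqrt\varepsilon$ therefore gives the first bound below, and (7) gives the second:

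$$|F(y)|\le C_0\sqrt\varepsilon=C_0e^{-4\Omega^2},\qquad |F(y+i\omega)|\le C_0e^{\omega^2/2}\qquad(y\ge1).$$

On the square $[0,\Omega]^2$, define the harmonic function

$$B(x,\omega)=\frac{\omega^2+x(\Omega-x)}2-4\Omega^2\sin\Big(\frac{\pi x}\Omega\Big)\frac{\sinh(\pi(1-\omega/\Omega))}{\sinh\pi}.$$

It is at least $-4\Omega^2$ on the side $\omega=0$, and at least $\omega^2/2$ on the other three sides. By the maximum principle, it dominates the subharmonic function $\log|F(1+x+i\omega)/C_0|$ throughout the square.

We have $\sin(\pi/\Omega)\ge2/\Omega$ and $\sinh(\pi/2)/\sinh\pi\ge3/16$. Thus $B(1,\omega)\le\omega^2/2-\Omega$ for $0\le\omega\le\Omega/2$. Let $d\nu=\varphi(\theta-2)\,d\mu$. Since $|\widehat\nu(\omega)|=e^{-\omega^2/2}|F(2+i\omega)|$, conjugate symmetry yields

$$|\widehat\nu(\omega)|\le C_0e^{-2/h}\qquad(|\omega|\le1/h).\tag{8}$$

**A shifted test function.** By symmetry between $G$ and $H$, it suffices to show $O_H(0)\le O_G(0)+ChM$. Set $t=Q_G(\alpha)$ and $\lambda=\Phi(t)+h$. If $\lambda\ge1$, then $O_G(0)\ge\alpha(1-h)\ge O_H(0)-hM$, and we are done.

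Otherwise let $s=\Phi^{-1}(\lambda)>t$ and $\psi=(\Phi-\lambda)_+$. Using $O_G(0)=\alpha\Phi(t)+\int(\Phi-\Phi(t))_+\,dG$, we obtain

$$O_H(0)\le\alpha\lambda+\int\psi\,dH,\qquad\alpha\lambda+\int\psi\,dG\le O_G(0)+\alpha h.\tag{9}$$

Put $c_s=e^{2+2s_-}$. Since $h\le\Phi(s)\le e^{-s_-^2/2}$ and $2s_-\le2+s_-^2/2$, we have $c_s\le e^4/h$.

Define

$$\psi_0=\psi-(1-\lambda)\Phi(\cdot-2),\qquad\chi=\frac{\psi_0}{\varphi(\cdot-2)}.$$

Because $\varphi(\theta)=e^{2-2\theta}\varphi(\theta-2)$, for $\theta\ne s$ we have

$$|\psi_0'(\theta)|\le c_s\varphi(\theta-2),\qquad|\psi_0''(\theta)|\le Cc_s(1+|\theta|)\varphi(\theta-2).$$

The function $\psi_0$ vanishes at both infinities. Integrating its derivative gives $|\psi_0(\theta)|\le c_s\Phi(-|\theta-2|)$. Hence $|\chi(\theta)|\le Cc_s/(1+|\theta|)$ and $\|\chi\|_2\le C/h$. Away from $s$,

$$|\chi''|=\frac{|\psi_0''+2(\theta-2)\psi_0'+(1+(\theta-2)^2)\psi_0|}{\varphi(\theta-2)}\le Cc_s(1+|\theta|).$$

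At $s$, the derivative $\chi'$ jumps upward by $e^{2-2s}$.

**Smoothing.** Let $\psi_h=\varphi(\cdot-2)(\chi*k_h)+(1-\lambda)\Phi(\cdot-2)$. Plancherel's theorem, (6) and (8) give

$$\Big|\int\psi_h\,d\mu\Big|\le\|\chi\|_2\|\nu*k_h\|_2+\varepsilon\le Ch^{-3/2}e^{-2/h}+\varepsilon\le Ch.$$

By (4), $\psi_h=\psi+b+r$. The jump contributes

$$b(\theta)=h\,\varphi(\theta)e^{2(\theta-s)}\,\widetilde k\Big(\frac{\theta-s}h\Big)\ge0.$$

By (5) and (7), the remainder satisfies

$$|r(\theta)|\le Cc_sh^2(1+|\theta|)\varphi(\theta-2)\le Ch\Phi(\theta).$$

Since $b\ge0$, it follows that

$$\int\psi\,dH\le\int\psi\,dG+\int b\,dG+ChM.\tag{10}$$

**The contribution of the jump.** First, $b\le Ch$ everywhere. This is immediate for $\theta\le s+1$. For $\theta>s+1$, use $\varphi(\theta)e^{2(\theta-s)}\le c_s\le C/h$ and $\widetilde k((\theta-s)/h)\le Ch$.

Second, $b\le Ch\Phi$ on $(-\infty,t]$. On this set the Mills bound gives

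$$\varphi(\theta)e^{2(\theta-s)}\le(1+s_-)(1+s-\theta)e^{-2(s-\theta)}\Phi(\theta)\le(1+s_-)\Phi(\theta).$$

This suffices when $s\ge0$. When $s<0$, we have $h=\Phi(s)-\Phi(t)\le(s-t)\varphi(s)$. Then (5) gives $\widetilde k((\theta-s)/h)\le C\varphi(s)$, and $(1+s_-)\varphi(s)$ is bounded.

Finally, $G((t,\infty))\le\alpha$. Therefore $\int b\,dG\le Ch\alpha+Ch\int\Phi\,dG\le ChM$. Combining this with (9) and (10) proves the theorem. □

### A.3 The universal upper bound

We may assume that $K$ exceeds a universal constant, since regret and forecast error are at most $K$. In this subsection, $\rho_j=\rho_{G,\tau_j}$. Note that $\eta/\alpha\le2K^{-1/6}$. Define the allocation loss

$$\mathcal L=\max_{x\in\mathcal X}\sum_j\rho_j(x_j)-\sum_j\rho_j(\widehat x_j).$$

**Lemma 2.** *Let $G\in\mathcal G$. There is an event $\mathcal E$ with $\mathbb P(\mathcal E^c)\le CK^{-1/6}$ on which*

$$\big\|\min(S_{G,\tau_j},2J\alpha)-\min(S_{\widehat G_j,\tau_j},2J\alpha)\big\|_\infty\le3\eta\quad\text{for all }j,\tag{11}$$

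$$\Big||\widehat A_{\mathcal G}\cap T^\circ|-N\sum_j\rho_j(\widehat x_j)\Big|\le CK^{5/6}.\tag{12}$$

*Moreover, $\operatorname{Reg}_G(\widehat A_{\mathcal G})\le N\,\mathbb E[\mathcal L\mathbf 1_{\mathcal E}]+CK^{5/6}$.*

*Proof.* In block $j$, apply $S_{G,\tau_j}$ to the modified scores to obtain iid uniform variables $X_i$. Let

$$\Gamma_j(x)=\#\{i:X_i\le x\},\qquad\Gamma_j^+(x)=\#\{i:X_i\le x,\ U_i\le\alpha\}.$$

Their means are $Nx$ and $N\rho_j(x)$. Let $\mathcal E$ be the event that all these processes stay within $N\eta=K^{2/3}$ of their means on $[0,\min(1,2J\alpha)]$.

On this interval, each process has a binomial total count with mean at most $2K$. The Dvoretzky–Kiefer–Wolfowitz inequality implies that the counting process of $m$ iid points has expected squared maximal deviation at most $Cm$. Conditioning on the total count and adding its variance gives a second moment of at most $CK$. Markov's inequality now yields $\mathbb P(\mathcal E^c)\le CJK^{-1/3}\le CK^{-1/6}$.

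**Fit and realized overlap.** On $\mathcal E$, the true prior meets the fitting condition with tolerance $\eta$. Weak convergence of priors implies uniform convergence of their score distribution functions. Some listed prior therefore meets the condition with tolerance $2\eta$, and (11) follows.

On $\mathcal E$, the selection in block $j$ includes every candidate with $X_i\le\widehat x_j-\eta$ and none with $X_i>\widehat x_j+\eta$. Its overlap with $T^\circ$ is thus within $2N\eta$ of $N\rho_j(\widehat x_j)$. At most $2J$ positions are filled arbitrarily. This proves (12).

**The oracle.** The first block and the fewer than $J$ leftover candidates contribute at most $\alpha N+J$ to $W_G$. Every candidate in block $j+1$ has noise level at least $\tau_j$. By Lemma 1(a), that block contributes at most $N\rho_j(\bar x_{j+1})$, where $\bar x_{j+1}$ is its average allocation.

These averages sum to at most $K/N\le J\alpha+J/N$. Adjusting them to a point of $\mathcal X$ costs at most $J$ in overlap. Thus

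$$W_G\le N\max_{x\in\mathcal X}\sum_j\rho_j(x_j)+K/J+2J.$$

Combine this with Lemma 1(b), (12), the bound $\mathbb E|T\triangle T^\circ|\le\sqrt K$, and a loss of at most $K$ on $\mathcal E^c$. □

*Proof of Theorem 2.* Work on $\mathcal E$. Fix $x\in(0,1)$ with $x\le J\alpha$, and let $y_0=S_{G,\tau_j}^{-1}(x)$. For large $K$ we have $3\eta<\alpha$, so neither truncation in (11) is active on $[y_0,\infty)$.

Apply Theorem 1 with $M=\alpha+x$ and $\varepsilon=6K^{-1/6}$. Since $\widehat\rho_j$ is 1-Lipschitz,

$$|\widehat\rho_j(x)-\rho_j(x)|\le\frac{C(\alpha+x)}{\sqrt{\log K}}+3\eta\le\frac{C'(\alpha+x)}{\sqrt{\log K}}.$$

The curves agree at $0$ and $1$. Summing over blocks gives

$$\sup_{x\in\mathcal X}N\sum_j|\widehat\rho_j(x_j)-\rho_j(x_j)|\le\frac{2C'K}{\sqrt{\log K}}.$$

By optimality of $\widehat x$, the quantity $N\mathcal L$ is at most twice this supremum. Lemma 2 gives the regret bound. The same display, (12) and $0\le\widehat V\le K$ give the forecast bound. □

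### A.4 Lower bounds over all priors

Constants may now depend on $\gamma$. Given two families of overlap curves $\rho_i^0,\rho_i^1$ with optimal values $W_0,W_1$, define

$$\operatorname{Gap}=\min_x\sum_{s=0}^1\Big(W_s-\sum_i\rho_i^s(x_i)\Big),$$

where $x$ ranges over feasible allocations. If $P_0,P_1$ are the joint laws of the scores, then

$$\sum_i|P_0(i\in A)-P_1(i\in A)|\le K\|P_0-P_1\|_1.$$

Lemma 1 therefore gives, for every rule,

$$\operatorname{Reg}_{G_0}(A)+\operatorname{Reg}_{G_1}(A)\ge\operatorname{Gap}-6\sqrt K-K\|P_0-P_1\|_1.\tag{13}$$

The next lemma bounds the gap by a mass $\delta$ times a depth $\kappa\delta$.

**Lemma 3 (Exchange bound).** *Let $r,\delta\in(0,1]$ and $\kappa>0$. Suppose that $x^*$ is feasible and that all $(\rho_i^0)'(x_i^*)$ equal a common $\lambda$. Assume that, on $[x_i^*-r,x_i^*+r]\subset(0,1)$,*

$$-(\rho_i^0)''\ge r\kappa,\qquad|(\rho_i^1)''|\le\kappa/r.$$

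*If at least $\gamma n$ disjoint pairs satisfy $|(\rho_i^1)'(x_i^*)-(\rho_j^1)'(x_j^*)|\ge r\kappa\delta$, then $\operatorname{Gap}\ge c(r)\gamma n\kappa\delta^2$.*

*Proof.* Put $d=r^2\delta/8$ and fix a feasible $x$. Its loss under the first family is

$$\sum_i\big[\rho_i^0(x_i^*)+\lambda(x_i-x_i^*)-\rho_i^0(x_i)\big].$$

Every summand is nonnegative, and is at least $r\kappa d^2/2$ if $|x_i-x_i^*|\ge d$.

If both coordinates of a listed pair are within $d$ of $x^*$, transfer capacity $d$ to the one with the larger $\rho^1$-slope. Each slope stays within $r\kappa\delta/4$ of its value at $x^*$. The transfer therefore gains at least $dr\kappa\delta/2$ under the second family. Transfers in disjoint pairs can be made simultaneously. Each pair thus contributes at least $c(r)\kappa\delta^2$ to one of the two losses. □

**Reduction to selection fraction 3/4.** Let $G_0^\circ,G_1^\circ$ be two priors. Let $\rho^\circ$ and $\operatorname{Gap}^\circ$ denote their curves and gap for the label $\{U\le3/4\}$ and capacity $3n/4$. Put $w=4\alpha/3\le2/3$ and

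$$G_s=wG_s^\circ+(1-w)N(-R,1).\tag{14}$$

As $R\to\infty$, a score identifies its mixture component with error probability tending to zero. Also, the top $\alpha$ of $G_s$ differs from the top $3/4$ of its first component by a vanishing mass. The overlap curves therefore converge uniformly to $w\rho^\circ(\min(1,x/w))$.

For feasible $x$, the vector $(\min(1,x_i/w))_i$ can be increased to have sum $3n/4$. Hence the limiting gap is at least $w\operatorname{Gap}^\circ$. If $\operatorname{Gap}^\circ>0$, a sufficiently large $R$ gives

$$\operatorname{Gap}\ge\frac{2K}{3n}\operatorname{Gap}^\circ,\qquad\|P_0-P_1\|_1\le\frac{4K}3\max_i\|(G_0^\circ-G_1^\circ)*\varphi_{\sigma_i}\|_1.\tag{15}$$

*Proof of Theorem 3.* **The priors.** Let $t_0=Q_k(3/4)$. The nonzero integrable function $(u-t_0)_+k(u)$ vanishes on a half-line, so its Fourier transform is not compactly supported. We can therefore choose $\omega_0\ge2$ and $\vartheta$ such that

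$$\int(u-t_0)_+k(u)\cos(\omega_0u+\vartheta)\,du<0.$$

Set $\nu_0=k$ and $\nu_1(u)=k(u)(1+\cos(\omega_0u+\vartheta))$. Their Fourier transforms agree on $[-1,1]$. Both are thus probability densities with mean zero, and both have finite variance. The numbers $D_s=\int_0^{3/4}Q_{\nu_s}(u)\,du$ satisfy

$$0<D_1\le\tfrac34t_0+\int(u-t_0)_+\nu_1(u)\,du<D_0.$$

For $\xi_s\sim\nu_s$ and small $h$, define

$$G_s^\circ=(1-h)\operatorname{Law}(h\xi_s)+h\delta_1.$$

The Fourier transform of $d_\sigma=(G_0^\circ-G_1^\circ)*\varphi_\sigma$ vanishes on $[-1/h,1/h]$. Hence $\|d_\sigma\|_2\le Ce^{-\gamma^2/(2h^2)}$. The second moments are bounded, so $\|d_\sigma\|_1\le\sqrt{2z}\|d_\sigma\|_2+C/z^2$ for every $z>0$. Optimizing over $z$ gives

$$\|d_\sigma\|_1\le Ce^{-c/h^2}.\tag{16}$$

**Membership probabilities.** With $\Lambda(\theta)=\exp((\theta y-\theta^2/2)/\sigma^2)$, Bayes' formula reads

$$v^s(y)-\tfrac34=\frac{\mathbb E\big[(\mathbf 1\{U\le3/4\}-3/4)(\Lambda(q)-1)\big]}{\mathbb E\Lambda(q)}.$$

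For small $h$, the atom at $1$ lies entirely in the top $3/4$. So does a fraction $3/4+O(h)$ of the cluster. For bounded $y$, the second $\theta$-derivatives of $\Lambda$ and $\partial_y\Lambda$ are bounded on $\mathbb R$. Taylor expansion gives

$$v^s(y)=\tfrac34+h\Psi_s(y,\sigma)+O(h^2),\qquad\Psi_s(y,\sigma)=D_s\frac y{\sigma^2}+\frac{e^{y/\sigma^2}e^{-1/(2\sigma^2)}-1}4.\tag{17}$$

This expansion and its $y$-derivative are uniform over bounded $y$ and $\sigma\in[\gamma,1/\gamma]$.

Let $y_i$ be the cutoffs of Lemma 1(c) under $G_0^\circ$. The points $S_i^{-1}(3/4)$ are bounded, so $\lambda=3/4+O(h)$. Also, $\Psi_0(y,\sigma)\to\pm\infty$ uniformly in $\sigma$ as $y\to\pm\infty$. By (17) and monotonicity of $v^0$, all $y_i$ lie in a fixed bounded interval.

The score densities are bounded above and below on bounded intervals. Equations (2) and (17) therefore verify the curvature conditions of Lemma 3 with $\kappa=h$.

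**Disagreement.** Take a pair with $|\sigma_i-\sigma_j|\ge\gamma$. The values $\Psi_0(y_i,\sigma_i)$ and $\Psi_0(y_j,\sigma_j)$ differ by $O(h)$, whereas the two factors $e^{-1/(2\sigma^2)}$ differ by at least a constant. The formula for $\Psi_0$ then forces

$$|y_i/\sigma_i^2-y_j/\sigma_j^2|\ge c.$$

Since $\Psi_1-\Psi_0=(D_1-D_0)y/\sigma^2$, we get $|v_i^1(y_i)-v_j^1(y_j)|\ge ch$. By (16), $(\rho_i^1)'(x_i^*)=v_i^1(y_i)+O(e^{-c/h^2})$. Lemma 3 with $\delta=1$ now yields $\operatorname{Gap}^\circ\ge cnh$.

Choose $h=c_1/\sqrt{\log K}$, with $c_1$ small enough that (16) is $O(K^{-2})$. By (13) and (15), the two regrets sum to at least $cKh-6\sqrt K-C$. This proves the theorem. □

*Proof of Proposition 1.* Consider the priors $\frac14\delta_{-1}+\frac12\delta_{\mp u}+\frac14\delta_1$ and let $u\downarrow0$ with $n$ fixed. The distance between their score laws tends to zero. Their overlap curves converge to those of $\frac14\delta_{-1}+\frac12\delta_0+\frac14\delta_1$, with labels $\{q=1\}$ and $\{q\ne-1\}$ respectively.

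For the first label, the optimal cutoffs satisfy $\mathbb P(q_i=1\mid y_i)=\lambda$. They are bounded by Lemma 1(c). Bayes' formula shows that $\pi_i=\mathbb P(q_i=-1\mid y_i)$ satisfies

$$\frac{4\lambda\pi_i}{(1-\lambda-\pi_i)^2}=e^{-1/\sigma_i^2}.$$

The denominator is bounded away from zero. Hence the slopes $1-\pi_i$ for the second label differ by at least a constant in each heterogeneous pair. Equations (2) and (3) give the curvature bounds. Lemma 3 with $\kappa=\delta=1$ gives a limiting gap of at least $cn$. Apply (13) with $u$ sufficiently small. □

### A.5 Smooth priors

Constants here may depend on $\beta,\gamma,L$.

*Proof of Theorem 4(a).* Work on $\mathcal E$. Fix a block and write $H=\widehat G_j$ and $\sigma=\tau_j$. For large $n$ we have $2J\alpha\ge1$, so (11) gives $\|S_G-S_H\|_\infty\le3\eta\le Cn^{-1/6}$. Put

$$h^2=\frac{12}{\gamma^2\log n},\qquad\delta=h^{\beta+2}.$$

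**Tail averages.** Let $F$ be nondecreasing and absolutely continuous, with $F'$ integrable and of bounded variation. We claim that

$$\Big|\int_0^\alpha\big[F(Q_G)-F(Q_H)\big]du\Big|\le C\delta\big(\|F'\|_1+\operatorname{TV}(F')\big).\tag{18}$$

The variational formula

$$\int_0^\alpha F(Q_G)\,du=\min_s\Big\{\alpha F(s)+\int(F-F(s))_+\,dG\Big\}$$

reduces the claim to bounding $\int\psi\,d(G-H)$ for $\psi=(F-F(s))_+$. The measure $\psi''$ has total variation at most $2\operatorname{TV}(F')$.

Choose an even kernel $\ell$ whose Fourier transform is smooth, is supported in $[-1,1]$, and equals one near zero. All moments of $\ell$ of positive order vanish. Thus $\widetilde\ell$ decreases rapidly and all of its moments vanish, including its integral. If $d$ is the density of $G-H$, then (4) and Taylor expansion of $d$ give

$$\Big|\int(\psi*\ell_h-\psi)\,d(G-H)\Big|=h^2\Big|\iint\widetilde\ell(u)\,d(z+hu)\,du\,\psi''(dz)\Big|\le C\delta\operatorname{TV}(F').$$

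Next write $\ell_h=w_h*\varphi_\sigma$, where $\widehat w_h(\omega)=\widehat\ell(h\omega)e^{\sigma^2\omega^2/2}$. Then

$$\|w_h\|_1\le C\big(\|\widehat w_h\|_2+\|\widehat w_h'\|_2\big)\le Ce^{\sigma^2/h^2}\le Cn^{1/12}.$$

Integration by parts gives

$$\Big|\int\psi*\ell_h\,d(G-H)\Big|\le\|F'\|_1\|w_h\|_1\|S_G-S_H\|_\infty\le Cn^{-1/12}\|F'\|_1.$$

This proves (18).

Apply (18) to $\Phi((\cdot-y)/\sigma)$, and to the increasing and decreasing parts of $\varphi_\sigma(y-\cdot)$. This yields

$$\|\widehat\rho_j-\rho_j\|_\infty\le C\delta,\qquad\|v_Gf_G-v_Hf_H\|_\infty\le C\delta.\tag{19}$$

**Location and curvature of the optimum.** Put $t=Q_G(\alpha)$. There is a constant $r>0$ such that $g\ge1/(2L)$ on $[t-r,t+r]$. For bounded $|y-t|$, both $vf$ and $(1-v)f$ are therefore bounded below. So is the difference of conditional means in (3). Hence $-\rho_j''(S_G(y))\ge c$ on every such range.

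For $y\ge t+r$, the posterior odds satisfy

$$\frac{v(y)}{1-v(y)}\ge\frac{c\,\varphi_\sigma(y-t-r/2)}{\varphi_\sigma(y-t)}.$$

Thus $v(y)\to1$ uniformly over the class as $y-t\to\infty$. Similarly, $v(y)\to0$ as $y-t\to-\infty$.

For a large constant $B$, we have $S_G(t+B)-\alpha\le\Phi(-\gamma B)-r/(4L)<0$, and likewise $S_G(t-B)>\alpha$. By Lemma 1(c), the maximizer $x^*\in\mathcal X$ has common slope in $[c,1-c]$. Its cutoffs therefore lie within a constant distance of $t$. Local strong concavity and global concavity now give

$$\mathcal L\ge c\sum_j(\widehat x_j-x_j^*)^2.\tag{20}$$

**Mass times depth.** The derivatives of the score densities are bounded, so a difference quotient gives $\|f_G-f_H\|_\infty\le C\sqrt\eta$. On a fixed neighborhood of $x_j^*$, the inverses of $S_G$ and $S_H$ differ by $O(\eta)$. By (2) and (19), $|\widehat\rho_j'-\rho_j'|\le C\delta$ there.

Using the uniform bound in (19) outside that neighborhood, we obtain, for all $x\in[0,1]$,

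$$|(\widehat\rho_j-\rho_j)(x)-(\widehat\rho_j-\rho_j)(x_j^*)|\le C\delta|x-x_j^*|.$$

Optimality of $\widehat x$, the Cauchy–Schwarz inequality and (20) imply

$$\mathcal L\le C\delta\sum_j|\widehat x_j-x_j^*|\le C\delta\sqrt{J\mathcal L}.$$

Hence $N\mathcal L\le Cn\delta^2$, and Lemma 2 completes the proof. □

*Proof of Theorem 4(b).* Rescale by $\sqrt3/\gamma$, so that every $\sigma_i^2\ge3$. Let $t=\Phi^{-1}(1/4)<0$. In the reduction (14), use the densities

$$g_0=\varphi,\qquad g_1(\theta)=Z_h^{-1}\varphi(\theta)\Big(1+h^\beta\cos\frac{\theta-t}h\Big),$$

where $Z_h=1+O(e^{-1/(2h^2)})$ is the normalizing constant. Their Hölder norms are bounded uniformly in small $h$. Since $w\ge4\gamma/3$, the priors (14), returned to the original scale, lie in $\mathcal G_\beta(L_0)$ for large $R$ and a suitable $L_0(\beta,\gamma)$.

Under $g_0$, the posterior is $N(m,s^2)$, with $m=y/(1+\sigma^2)$ and $s^2=\sigma^2/(1+\sigma^2)$. The posterior expectation of the cosine is at most $e^{-s^2/(2h^2)}$ in absolute value. Thus the score densities satisfy $|f^1/f^0-1|\le Ce^{-c/h^2}$, and (16) holds.

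**The change in membership probability.** For a Schwartz function $\phi$, integration by parts gives

$$\int_t^\infty\phi(\theta)\cos\frac{\theta-t}h\,d\theta=-h^2\phi'(t)+O(h^3).\tag{21}$$

Taking $\phi=\varphi$ shows that $t_1=Q_{g_1}(3/4)$ equals $t+O(h^{\beta+2})$.

Let $F=\varphi_\sigma(y-\cdot)$. The two upper tails have equal mass, so $F$ may be replaced by $F-F(t)$ in the difference below. After this replacement, moving $t_1$ to $t$ costs $O((t_1-t)^2)$. Applying (21) gives, uniformly for bounded $y$,

$$\int_{t_1}^\infty Fg_1-\int_t^\infty Fg_0=-h^{\beta+2}\frac{y-t}{\sigma^2}F(t)\varphi(t)+O(h^{\beta+3}).$$

At the optimal cutoffs under $g_0$, the ratio $(m_i-t)/s_i$ has a common value $\zeta$, which is bounded by Lemma 1(c). At these cutoffs,

$$\frac{y_i-t}{\sigma_i^2}=\frac\zeta{s_i}+t,\qquad\frac{F(t)\varphi(t)}{f_i^0(y_i)}=\frac{\varphi(\zeta)}{s_i}.$$

Consequently,

$$(\rho_i^1)'(x_i^*)=\Phi(\zeta)-h^{\beta+2}\varphi(\zeta)\Big(\frac\zeta{s_i^2}+\frac t{s_i}\Big)+O(h^{\beta+3}).\tag{22}$$

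**Separation across noise levels.** Before the score is observed, candidate $i$'s posterior mean has law $N(0,r_i)$, where $r_i=1-s_i^2\le1/4$. Some candidate is selected with probability at most $3/4$. For that candidate, $t+\zeta s_i\ge t\sqrt{r_i}$. Hence

$$\zeta\ge|t|\sqrt{\frac{1-\sqrt{r_i}}{1+\sqrt{r_i}}}\ge\frac{|t|}{\sqrt3}.$$

The function $z\mapsto\zeta z^2+tz$ therefore has derivative at least $(2/\sqrt3-1)|t|>0$ on $[1,\infty)$. By (22), the slopes in each heterogeneous pair differ by at least $ch^{\beta+2}$.

The cutoffs are bounded, so (2) gives the curvature conditions of Lemma 3 with $\kappa=1$. Taking $\delta=h^{\beta+2}$ yields $\operatorname{Gap}^\circ\ge cnh^{2\beta+4}$. Finally, choose $h=c_1/\sqrt{\log n}$ with $c_1$ small. Equations (13), (15) and (16) show that every rule has regret at least $cn(\log n)^{-\beta-2}$ under one of the two priors. □
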